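# Optimal Probabilistic Routing to Erasure Coded Servers: Sharp Response Times with Few Coded Servers or in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

A cloud system can absorb a surge in one job type by decoding some of its jobs from erasure coded servers and servers of other types. Choudhury, Wang and Joshi compared such a system with replication when $m=o(n)$ of its $n$ servers are coded. They obtained order-level comparisons in several traffic regimes and left $m=\Theta(n)$ open. We work in their model, with a fixed number $k$ of job types, Poisson arrivals at rates $\Theta(n)$, exponential service and probabilistic routing. We assume $m\ge k$ and $n-m=\Theta(n)$.

We show that one convex program gives the minimum mean response time up to a factor $1+o(1)$ in two cases: at all stable arrival rates when $m=o(n)$, and for all $m$ in heavy traffic. The program is also exact at low load and always accurate within a factor $k$. We derive sharp thresholds for coding to beat replication when $m\ll\beta\ll n$, where $\beta$ is the smallest slack capacity. For $m=\Theta(n)$, we obtain explicit constants near generic points of the capacity boundary.

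## 1 Introduction

Servers in a storage or inference cluster are usually tied to the data they hold. When demand moves between job types, one group of servers becomes congested while another has capacity to spare. Coded servers let these groups share capacity without moving data. The price is that a decoded job occupies $k$ servers and waits for the slowest of them.

Choudhury, Wang and Joshi [1] studied this trade-off. Let $T_{\rm cod}$ and $T_{\rm unc}$ be the minimum mean response times of the coded and uncoded systems. Let $\beta$ be the smallest spare capacity of a job type in the uncoded system. For $m=o(n)$, their main theorem [1, Theorem 2] gives three comparisons, besides two cases where one system is unstable:

- *Light regime.* If $\beta=\omega(\sqrt{nm})$, then $|T_{\rm unc}-T_{\rm cod}|=o(1)$.
- *Inner-heavy regime.* If $\beta=\Omega(m)$ and $\beta=o(\sqrt{nm})$, then $T_{\rm cod}\le T_{\rm unc}-\omega(1)$.
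- *Outer-heavy regime.* If $\beta=o(m)$, then $T_{\rm cod}=o(T_{\rm unc})$.

Both heavy regimes require enough helper types with spare capacity $\omega(\beta+m)$, and both give only an upper bound on $T_{\rm cod}$. For $m=\Theta(n)$, the authors describe the comparison as intractable and make a conjecture based on simulations.

### 1.1 Main Contributions

Under the assumptions of Section 2, Theorem 1 determines $T_{\rm cod}$, including its leading constant, whenever $m=o(n)$ or $T_{\rm cod}\to\infty$. It needs no skew in the traffic, and the arrival rates may approach the capacity boundary arbitrarily fast.

The harder case is $m=\Theta(n)$. A constant fraction of the jobs may then be decoded, so the dependence between queues affects the leading constant. We prove a lower bound for every probabilistic policy and match it by grouping servers into fixed clusters. Choosing servers uniformly within their pools can be strictly suboptimal, even asymptotically.

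Theorem 2 implies all three comparisons above. It gives the exact order of the gain in both heavy regimes, and it identifies traffic for which coding is stable but worse. It also proves the behavior conjectured in [1] for $m=\Theta(n)$ under explicit conditions: an unbounded gain in heavy traffic with enough helper capacity, and a constant loss at low load.

One case remains unresolved. If $m=\Theta(n)$ and the load is neither low nor close to capacity, we determine $T_{\rm cod}$ only within a factor $k$.

### 1.2 Related Work

The service capacity region of coded storage was introduced and developed in [2, 3]. Later work studies its geometry and its connection with fractional matchings [4, 5]. These papers concern stability. To our knowledge, [1] contains the best previous response time results for this model. Probabilistic routing has also been optimized through upper bounds on latency in systems that split each file into coded chunks; see [6].

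Nelson and Tantawi [7] found the mean response time of the two-server fork-join queue. Brownian limits for fork-join systems are classical [8], and Varma and Makowski [9] combined light- and heavy-traffic limits into approximations. Our objective function is an interpolation in their spirit. Wang et al. [10] proved asymptotic independence of queues under uniform task assignment, which motivates the routing heuristic in [1]. Fixed server groups appear in work on redundant requests [11], and our closed forms use Kleinrock's square-root allocation of spare capacity [12]. What we add is the joint optimization of loads and correlations over all probabilistic policies, with matching bounds.

## 2 Problem Formulation

We use the model of [1]. Jobs of type $i\in[k]=\{1,\dots,k\}$ arrive in independent Poisson streams of rates $\lambda_i$, and $L=\sum_i\lambda_i$. Each of the $n$ servers has a first-come-first-served queue. Task service times are independent exponentials of mean one.

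**Uncoded System.** Type $i$ has $\alpha_in$ dedicated servers, where $\alpha_i>0$ and $\sum_i\alpha_i=1$. Its *slack capacity* is $\beta_i=\alpha_in-\lambda_i$, and $\beta=\min_i\beta_i$. The system can be stabilized exactly when $\beta>0$. Uniform routing is then optimal by convexity, so

$$
T_{\rm unc}=\frac1L\sum_{i=1}^k\lambda_it_i,\qquad t_i=\frac{\alpha_in}{\beta_i}. \tag{1}
$$

**Coded System.** Pool $0$ consists of $n_0=m$ servers coded with a maximum-distance-separable code. Pool $i\in[k]$ consists of $n_i=\alpha_i(n-m)$ systematic servers of type $i$. Put $r_i=n_i-\lambda_i=\beta_i-\alpha_im$.

A *recovery set* for type $i$ is either one server of pool $i$, or $k$ servers outside pool $i$ with at most one from each systematic pool.

**Queueing Model.** A probabilistic policy assigns each job independently to a recovery set, using a fixed distribution for each type. The job places one task at each server of the set and leaves when all its tasks finish. A job with one task is *direct*, and a job with $k$ tasks is *forked*.

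Each server $v$ is marginally an M/M/1 queue with some load $\rho_v$. The policy is stable exactly when every $e_v=1-\rho_v$ is positive. A task then spends mean time $1/e_v$ at server $v$.

**Performance Metric.** $T_{\rm cod}$ is the infimum of the steady-state mean response time over all probabilistic policies.

**Assumptions.** We fix $k\ge2$, the fractions $\alpha_i$, and a constant $c>0$. Pool sizes are integers, and

$$
\lambda_i\ge cn,\qquad k\le m\le(1-c)n .
$$

Limits are taken as $n\to\infty$, with $m$ and $\lambda$ depending on $n$. We write $y\sim z$ when $y/z\to1$, and $H_j=1+\frac12+\dots+\frac1j$.

**Organization of the paper.** Section 3 describes spare capacity in the coded system. Section 4 states the results and sketches the proof. The appendices contain the complete proofs.

## 3 Service Capacity Region

We classify recovery sets by *patterns*. The direct pattern of type $i$ has one *slot*, in pool $i$. A forked pattern of type $i$ is a pair $(i,A)$ with $i\in A\subseteq[k]$. It has $k$ slots: slot $l$ lies in pool $0$ if $l\in A$, and in pool $l$ otherwise. Let $|p|$ be the number of slots of pattern $p$.

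A *flow* $x$ assigns a rate $x_p\ge0$ to each pattern, with the rates of type $i$ summing to $\lambda_i$. We write $d_i$ for its direct rate of type $i$. The load $\ell_i$ of pool $i$ is the sum of $x_p$ over all slots $(p,l)$ in that pool, and $s_i=n_i-\ell_i$. The flow is *stable* if $s_0,\dots,s_k>0$.

Every stable policy induces a stable flow. Conversely, the *uniform policy* of a flow picks patterns at the rates $x_p$ and fills their slots with distinct, uniformly chosen servers. It gives each server of pool $i$ the load $\ell_i/n_i$.

**Definition 1 (Margin).** The margin of the coded system is

$$
\varepsilon=\max_x\ \min_{0\le i\le k}\frac{s_i(x)}{n_i}.
$$

Thus $T_{\rm cod}<\infty$ exactly when $\varepsilon>0$. The vector $\lambda/(1-\varepsilon)$ lies on the boundary of the capacity region, and *heavy traffic* means $\varepsilon\to0$.

The following polytope records how coding can move capacity between types:

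$$
P=\operatorname{conv}\big(\{0\}\cup\{u^{i,A}:i\in A\subseteq[k]\}\big),\qquad
u^{i,A}_l=\frac{\mathbf 1\{l=i\}-\mathbf 1\{l\notin A\}}{|A|}.
$$

Indeed, $\ell_0=\sum|A|x_{(i,A)}$, so every flow with $s_0\ge0$ satisfies

$$
s_l=r_l+mu_l\quad(l\in[k]),\qquad
u=\sum_{(i,A)}\frac{|A|x_{(i,A)}}m\,u^{i,A}\in P. \tag{2}
$$

If $m\le\min_i\lambda_i$, every $u\in P$ arises from such a flow. For $u\in P$ and nonempty $J\subseteq[k]$, we have

$$
|u_l|\le1,\qquad \sum_{l\in J}u_l\le\frac1{|J|}. \tag{3}
$$

The second inequality holds because $\sum_{l\in J}u_l^{i,A}$ is at most $1/|A|$ and is positive only if $J\subseteq A$.

**Lemma 1.** *Suppose a flow $x$ has $s_0\ge0$ and $\sigma=\min_{i\in[k]}s_i>0$. Then some flow $x'$ satisfies*

$$
s_0(x')\ge\frac{\sigma m}{2n},\qquad s_i(x')\ge\Big(1-\frac m{2n}\Big)s_i(x)\quad(i\in[k]).
$$

*In particular, $\varepsilon\ge\sigma/(2n)$.*

*Proof.* Serve a fraction $\theta=\sigma/(2n)$ of each forked stream directly. Then $s_0\ge\theta m$. By (2) and (3), every other $s_i$ falls by at most $\theta m$. ∎

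## 4 Response Time Characterization

Let $Z_0,\dots,Z_k$ be independent standard Brownian motions. For a positive vector $e$ of length $j\le k$, define

$$
g(e)=\mathbb E\max_{1\le l\le j}\ \sup_{t\ge0}\big(Z_0(t)+Z_l(t)-e_lt\big).
$$

Here $Z_0$ represents arrivals shared by $j$ servers, and $Z_l$ represents the service times at server $l$.

The function $g$ is symmetric, convex and nonincreasing. Brownian scaling gives $g(ze)=g(e)/z$ for $z>0$. The $l$-th supremum is exponential with mean $1/e_l$. Hence deleting coordinate $l$ lowers $g$ by at most $1/e_l$, and

$$
\max_l 1/e_l\le g(e)\le\sum_l1/e_l. \tag{4}
$$

Let $\gamma_j$ be the value of $g$ at the all-ones vector of length $j$. Then $\gamma_1=1$, and $\gamma_2=11/8$ (Appendix A.3).

Our program divides the spare capacity of each pool among its slots:

$$
\Psi=\inf_{x,b}\ \sum_p\Big(H_{|p|}\,x_p+x_p^2\,g(b_p)\Big)
\quad\text{subject to}\quad
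\sum_{(p,l)\text{ in pool }i}b_{p,l}\le s_i(x)\quad(0\le i\le k). \tag{5}
$$

Here $x$ ranges over stable flows. The *budgets* $b_{p,l}$ are nonnegative, and positive when $x_p>0$. A pattern with $x_p=0$ contributes zero.

The term $x_p^2g(b_p)=x_pg(b_p/x_p)$ is the perspective of $g$, so it is convex. The convention at $x_p=0$ preserves convexity because $g$ is nonincreasing. Thus (5) is a convex program whose dimension depends only on $k$.

For $m=o(n)$, a program in $k$ variables will suffice:

$$
\Phi=\inf_{u\in P}\Phi(u),\qquad
\Phi(u)=\sum_{i=1}^k\frac{\alpha_in\,\lambda_i}{\beta_i+m(u_i-\alpha_i)}. \tag{6}
$$

We set $\Phi(u)=\infty$ unless all denominators are positive.

### 4.1 Traffic Regimes

*Low-load regime:* $\lambda_i\le(1-H_k^{-1/2})\,n_i$ for all $i\in[k]$.

*Wide-slack regime:* $\beta>0$ and $m=o(\beta)$. This includes the light regime of [1]. Sort the times in (1) as $t_{[1]}\ge\dots\ge t_{[k]}$, and put

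$$
\Gamma=\max_{1\le j\le k}\frac{t_{[1]}^2-\sum_{l>j}t_{[l]}^2}{j}-\sum_{i=1}^k\alpha_it_i^2 .
$$

*Skewed regime:* $\beta\ge0$, and some nonempty $J\subset[k]$ satisfies

$$
ja<1\quad\text{and}\quad\beta_i\ge2m\ \ (i\notin J),\qquad\text{where } j=|J|,\ \ a=\sum_{i\in J}\alpha_i .
$$

The condition $ja<1$ is the one that defines the beneficiaries in [1]. We allow $m=\Theta(n)$.

*Strongly skewed regime:* the traffic is skewed, $\beta>0$, and $\beta_i=\omega(\beta+m)$ for $i\notin J$. This includes both heavy regimes of [1] whenever the uncoded system is stable.

*Boundary regime:* define

$$
X=\sum_{i=1}^k\max(-r_i,0),\qquad B=\{i:r_i<0\},\qquad C=\{i:r_i<X\},\qquad j=|C|,
$$

$$
\Delta=m-jX+\sum_{i\in C\setminus B}r_i .
$$

The regime requires $m=\Theta(n)$ and $0<\Delta=o(n)$, with every $|r_i|$ and $|r_i-X|$ of order $n$. The inequality $\Delta\ge0$ is one of the capacity constraints in [1, Theorem 1]. The last requirement keeps $\lambda$ away from the edges of the corresponding face.

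### 4.2 Main Results

**Theorem 1 (Optimal Response Time).** *Under the assumptions of Section 2, suppose $\varepsilon>0$.*

*(a) For all $m$ and $\lambda$, we have $\Psi/k\le L\,T_{\rm cod}\le k\Psi$ and $T_{\rm cod}=\Theta(1/\varepsilon)$.*

*(b) If $m=o(n)$, then*

$$
L\,T_{\rm cod}=\big(1+O(m/n)\big)\Psi=\big(1+O(m/n)\big)\Phi .
$$

*(c) If $\varepsilon\to0$, then $L\,T_{\rm cod}\sim\Psi$, whatever the growth of $m$.*

*(d) In the low-load regime, $L\,T_{\rm cod}=\Psi=\sum_{i=1}^kn_i\lambda_i/r_i$.*

*The constants in (a) and (b) depend only on $k$, $\alpha$ and $c$.*

**Theorem 2 (Response Time Comparison).** *Under the assumptions of Section 2, the following hold.*

*Low-load regime:*

$$
T_{\rm cod}-T_{\rm unc}=\frac mL\sum_{i=1}^k\frac{\alpha_i\lambda_i^2}{r_i\beta_i}=\Theta(m/n). \tag{7}
$$

*Wide-slack regime:*

$$
T_{\rm unc}-T_{\rm cod}=\frac mL\left[\Gamma+t_{[1]}^2\,O\!\Big(\frac\beta n+\frac m\beta\Big)\right]. \tag{8}
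$$

*Skewed regime:*

$$
T_{\rm cod}=\Theta\Big(\frac n{\beta+m}\Big). \tag{9}
$$

*Strongly skewed regime: coding is better for large $n$, and*

$$
T_{\rm unc}-T_{\rm cod}=\Theta\Big(\frac{nm}{\beta(\beta+m)}\Big). \tag{10}
$$

*If in addition $\beta_i=o(m)$ for all $i\in J$, then*

$$
T_{\rm cod}\sim\frac{ja^2}{1-ja}\cdot\frac{n^2}{Lm}. \tag{11}
$$

*Boundary regime:*

$$
T_{\rm cod}\sim\frac{S^2}{L\Delta},\qquad
S=\sqrt j\sum_{i\in B}n_i+\sum_{i\in C\setminus B}\lambda_i+\sqrt{j\gamma_j}\,X. \tag{12}
$$

**Relation to the earlier theorem.** Equation (8) bounds the difference by $O(nm/\beta^2)$, which is $o(1)$ in the light regime of [1]. Equation (10) replaces the inner-heavy gain $\omega(1)$ by $\Theta(nm/\beta^2)$. In the outer-heavy regime, (9) gives $T_{\rm cod}=\Theta(n/m)$, however small $\beta$ is.

**How much skew is needed.** Suppose $m\ll\beta\ll n$. If $\Gamma/t_{[1]}^2$ has a nonzero limit, its sign decides which system is better. For example, let $k=2$, $\alpha_1=\alpha_2$ and $\beta_2/\beta_1\to z\ge1$. The limit is

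$$
\max\{1-z^{-2},\tfrac12\}-\tfrac12(1+z^{-2}).
$$

So coding wins if $z>\sqrt3$ and loses if $z<\sqrt3$. The gain in [1] required $z=\infty$. If $\beta=o(\sqrt{nm})$, both the gain and the loss are unbounded.

**A linear number of coded servers.** For $m=\Theta(n)$, [1, Section 5.1] conjectures a single heavy regime in which coding wins, and a possible $\Theta(1)$ difference in light traffic. Equation (7) exhibits that difference. For all skewed traffic with $\beta=o(n)$, equation (9) shows that $T_{\rm cod}$ stays bounded while $T_{\rm unc}$ diverges. Some helper slack of order $m$ is necessary: by (2) and (3), the coded system is unstable if $\sum_i\beta_i\le(1-1/k)m$.

**Uniform routing can be suboptimal.** In the boundary regime with $k=2$ and $B=\{1,2\}$, equation (12) becomes

$$
T_{\rm cod}\sim\frac{\big(\sqrt2\,(n-m)+\sqrt{11}\,m/4\big)^2}{L\Delta}. \tag{13}
$$

Every uniform policy has mean response time asymptotically at least (13) with $\sqrt{12}$ in place of $\sqrt{11}$ (Appendix B.4).

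#### 4.2.1 Proof Sketch of Theorem 1

Adding the response times of all tasks gives an upper bound. Ignoring the waiting of forked jobs gives a lower bound. At most $m$ jobs per unit time can be forked, so the two optimized bounds agree within a factor $1+O(m/n)$.

In heavy traffic, the inputs to the servers of a recovery set are approximately Brownian. Their correlations are at most $1/2$, because servers can share arrivals but not service times. Slepian's inequality shows that correlation $1/2$ is best, which gives the function $g$. Jensen's inequality then reduces any policy to a feasible point of (5).

To attain the bound, we send almost all jobs to fixed clusters of servers. The remaining $o(n)$ traffic tunes each server's load to the value prescribed by (5).

## 5 Conclusion

The program (5) gives the optimal mean response time to first order when coded servers are few or traffic is heavy. In the first case, only the loads of the pools matter. In the second, the choice of which servers receive jobs together can matter as well. The exact limit for $m=\Theta(n)$ at intermediate loads remains open, and our results do not cover growing $k$ or queue-length-based routing.

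## Appendix A. Proof of Theorem 1

For a stable policy, let $N$ be $L$ times its mean response time, and let $N^*=L\,T_{\rm cod}$. Stability implies $L=\Theta(n)$. We repeatedly use Cauchy–Schwarz in the form $\sum y_v^2/z_v\ge(\sum y_v)^2/\sum z_v$.

### A.1 Bounds at Every Load

For a stable flow, define

$$
\overline N(x)=\sum_{i=0}^k\frac{n_i\ell_i}{s_i}=\sum_{i=0}^k\Big(\ell_i+\frac{\ell_i^2}{s_i}\Big),\qquad
\underline N(x)=\sum_{i=1}^k\Big(d_i+\frac{d_i^2}{s_i}+H_k(\lambda_i-d_i)\Big).
$$

**Lemma 2.** *Both $N^*$ and $\Psi$ lie between $\max\{\inf\underline N,\ \frac1k\inf\overline N\}$ and $\inf\overline N$, where the infima are over stable flows.*

*Proof.* A job's response time is at most the sum of its tasks' response times. Hence the uniform policy of $x$ has $N\le\overline N(x)$.

Now take any stable policy, with flow $x$. A job's response time is at least $1/k$ times the same sum. The $e_v$ of pool $i$ add up to $s_i$, so Cauchy–Schwarz in each pool gives

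$$
kN\ge\sum_v\frac{\rho_v}{e_v}=\sum_v\Big(\rho_v+\frac{\rho_v^2}{e_v}\Big)\ge\overline N(x).
$$

Let $y_v$ be the rate of direct jobs at server $v$. Since $y_v+e_v\le1$, these jobs contribute $y_v/e_v\ge y_v+y_v^2/e_v$ to $N$. The sum over pool $i$ is at least $d_i+d_i^2/s_i$. A forked job takes at least the maximum of $k$ service times, which has mean $H_k$. Therefore $N\ge\underline N(x)$.

For $\Psi$, give each used slot $(p,l)$ in pool $i$ the budget $x_ps_i/\ell_i$. By (4) and $H_{|p|}\le|p|$, the objective is then at most $\overline N(x)$.

Conversely, at any feasible point the term of pattern $p$ is at least $\frac1k\sum_l(x_p+x_p^2/b_{p,l})$. Summing by pools gives at least $\overline N(x)/k$. The direct slot of type $i$ has budget at most $s_i$, so the objective is also at least $\underline N(x)$. ∎

### A.2 Parts (a), (b) and (d)

**Part (a).** Lemma 2 gives the factor $k$. A flow attaining the margin has $\overline N\le n/\varepsilon$.

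By Lemma 1, every stable flow has $s_i\le2n\varepsilon$ for some $i\in[k]$. Hence $\overline N+n\ge n_i^2/s_i=\Omega(n/\varepsilon)$. Since also $\overline N\ge L\ge cn$, we get $\overline N=\Omega(n/\varepsilon)$. Thus

$$
N^*=\Theta(n/\varepsilon),\qquad\Psi=\Theta(n/\varepsilon). \tag{14}
$$

**Part (b).** A stable flow forks jobs at a total rate below $m$. So $d_i\ge\lambda_i-m$ and $d_i+s_i\ge n_i-m$. By (2),

$$
\underline N(x)\ge\sum_{i=1}^k\frac{(\lambda_i-m)(n_i-m)}{s_i}\ge\big(1-O(m/n)\big)\Phi .
$$

Conversely, take $u\in P$ with $\Phi(u)<\infty$. For large $n$ it arises from a flow with $s_0\ge0$, to which we apply Lemma 1. The resulting flow has $\ell_i\le\lambda_i+m$ for $i\in[k]$, so

$$
\overline N(x')\le\big(1+O(m/n)\big)\Phi(u)+\frac{2mn}{\sigma}.
$$

Since $\Phi(u)=\Omega(n^2/\sigma)$, the last term is $O(m/n)\Phi(u)$. Lemma 2 completes the proof.

**Part (d).** Since $s_i\le n_i-d_i$,

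$$
\underline N(x)\ge\sum_{i=1}^k\Big(\frac{n_id_i}{n_i-d_i}+H_k(\lambda_i-d_i)\Big).
$$

The derivative in $d_i$ is $n_i^2/(n_i-d_i)^2-H_k$, which is nonpositive on $[0,\lambda_i]$ at low load. The minimum is therefore $\sum_in_i\lambda_i/r_i$. This equals $\overline N$ for the flow that forks no jobs, so Lemma 2 gives the claim. ∎

### A.3 One Recovery Set in Heavy Traffic

We use two standard results.

- *Slepian's inequality* [13]. Let $U,U'$ be centered Gaussian vectors with equal variances and $\mathbb EU_aU_b\le\mathbb EU'_aU'_b$ for all $a,b$. Then $\mathbb P(U\le y)\le\mathbb P(U'\le y)$ for every vector $y$, with inequalities read coordinatewise.
- *Convergence of Lévy processes* [14, Corollary VII.3.6]. If $\mathbb R^d$-valued Lévy processes converge in law at time $1$ to a Lévy process, then they converge in law in the Skorokhod topology.

**Lemma 3.** *Consider a sequence of stable systems of unit-rate exponential first-come-first-served servers. Each system is fed by independent Poisson streams, and each stream forks its jobs to a fixed set of servers. In each system choose a set $R$ of at most $k$ servers. Let $T_R$ be the mean response time of a job sent to $R$, and let $e_R=(e_v)_{v\in R}$.*

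*If $e_*=\min_{v\in R}e_v\to0$, then $\liminf T_R/g(e_R)\ge1$. If moreover the rate of jobs that use all of $R$ tends to $1$, then $T_R/g(e_R)\to1$.*

*Proof.* Let $W_v(t)$ be the work that reached server $v$ during the last $t$ time units. The stationary workloads are jointly given by

$$
V_v=\sup_{t\ge0}\big(W_v(t)-t\big),\qquad\text{and}\qquad \mathbb P(V_v>y)=\rho_v\exp(-e_vy).
$$

Poisson arrivals see this stationary law, so $0\le T_R-\mathbb E\max_{v\in R}V_v\le k$.

Let $c_{vw}\le1$ be the rate of jobs that use both $v$ and $w$. It suffices to consider subsequences along which $|R|$ is constant, each $c_{vw}$ converges, and $e_v/e_*\to\mu_v\in[1,\infty]$. A server with $\mu_v=\infty$ changes both $e_*\mathbb E\max V_v$ and $e_*g(e_R)$ by at most $e_*/e_v\to0$. We delete such servers. For the others $\rho_v\to1$, and $e_*g(e_R)\to g(\mu)\ge1$ by continuity.

Consider the Lévy process with coordinates

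$$
Y_v(t)=e_*\big(W_v(t/e_*^2)-t/e_*^2\big).
$$

It has drifts $-e_v/e_*$, variances $2\rho_v$ and covariances $c_{vw}$. The third absolute moment of its Lévy measure is $O(e_*)$. Expanding the characteristic exponent shows that $Y(1)$ has a Gaussian limit. Hence $Y$ converges to a Brownian motion $Y^\infty$ with drifts $-\mu_v$, variances $2$ and covariances at most $1$.

We next control large times. Each drift is at most $-1$. Kolmogorov's maximal inequality on the intervals $[2^qh,2^{q+1}h]$ gives

$$
\mathbb P\big(Y_v(t)>0\text{ for some }t\ge h\big)\le\sum_{q\ge0}\frac{2\cdot2^{q+1}h}{(2^qh)^2}=\frac8h .
$$

The same bound holds for $Y^\infty$. Therefore the suprema over $[0,\infty)$ converge jointly in law. Their tails are at most $\exp(-y)$, so they are uniformly integrable and

$$
e_*T_R\to\mathbb E\max_v\sup_{t\ge0}Y_v^\infty(t). \tag{15}
$$

Each coordinate of $Y^\infty$ has the law of $Z_0(t)+Z_v(t)-\mu_vt$. Between distinct coordinates, the latter family has covariance $\min(t,t')$, which is at least that of $Y^\infty$. Apply Slepian's inequality on finite time grids, absorbing the drifts into the thresholds. Letting the grids increase to a dense set shows that the limit in (15) is at least $g(\mu)$.

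Under the additional hypothesis every $c_{vw}\to1$. The two families then have the same law, and the limit equals $g(\mu)$. ∎

The two-server fork-join queue with load $\rho$ has mean response time $(12-\rho)/(8(1-\rho))$ [7]. Lemma 3 therefore gives $\gamma_2=11/8$.

### A.4 Part (c): Lower Bound

Write $G(x,b)=\sum_px_p^2g(b_p)$, and fix $\eta\in(0,1)$. There is a constant $M_\eta$ such that every recovery set under every stable policy satisfies

$$
T_R\ge(1-\eta)g(e_R)-M_\eta .
$$

Indeed, Lemma 3 gives this when $e_*$ is below a threshold depending only on $\eta$ and $k$. Above the threshold, $g(e_R)$ is bounded by (4).

Take any stable policy. Let $x_{p,R}$ be the rate of jobs of pattern $p$ sent to $R$. List the servers of $R$ in slot order, with its coded servers in any order, and put

$$
b_p=\sum_Rx_{p,R}\,e_R .
$$

The budgets in pool $i$ add up to $\sum_{v\text{ in pool }i}\rho_ve_v\le s_i$, so $(x,b)$ is feasible for (5). For $x_p>0$, Jensen's inequality gives

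$$
\sum_Rx_{p,R}\,g(e_R)\ge x_p\,g(b_p/x_p)=x_p^2g(b_p).
$$

Consequently $N\ge(1-\eta)(\Psi-H_kL)-M_\eta L$. By (14), $L=o(\Psi)$. Since $\eta$ is arbitrary, $N^*\ge(1-o(1))\Psi$.

### A.5 Part (c): Upper Bound

Fix $\eta\in(0,1)$. Let $D$ be the total number of slots of all patterns, which depends only on $k$. Put

$$
\tau=\sqrt\varepsilon,\qquad \zeta=\frac{\eta\varepsilon}{2D}.
$$

**Step 1: reserve some spare capacity.** Let the flow $x^0$ attain the margin, and give every slot in pool $i$ the budget $b^0_{p,l}=\varepsilon n_i/(2D)$. This leaves at least $\varepsilon n_i/2$ unallocated in pool $i$. We have $x_p^0\le n_i$ whenever $p$ uses pool $i$, so (4) gives $G(x^0,b^0)\le2kDL/\varepsilon$.

Take a feasible point of (5) with objective at most $\Psi+1$. Mix it with $(x^0,b^0)$, using weights $1-\eta$ and $\eta$. By convexity and (14), the resulting point $(x,b)$ satisfies

$$
G(x,b)\le(1+O(\eta))\Psi+1,\qquad
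\sum_{(p,l)\text{ in pool }i}b_{p,l}\le s_i-\zeta n_i. \tag{16}
$$

Also $b_{p,l}\ge\zeta n_i\ge\zeta x_p$ for each slot in pool $i$. For $x_p>0$, set $e_{p,l}=\min(b_{p,l}/x_p,\tau)$. Then $e_{p,l}\in[\zeta,\tau]$. Bounding the truncated coordinates separately gives

$$
g(e_p)\le g(b_p/x_p)+k/\tau. \tag{17}
$$

**Step 2: form clusters.** For each pattern $p$, form $K_p=\max(\lfloor x_p\rfloor-k,0)$ clusters. A cluster has one server for each slot of $p$, and all clusters are disjoint. This uses at most $\ell_i<n_i$ servers of pool $i$. Call the other servers *free*.

At least $k$ coded servers are free. If there is no forked cluster, this follows from $m\ge k$. Otherwise the clusters use at most $\ell_0-k$ coded servers.

Send each cluster a dedicated stream of jobs of its pattern, at rate $1-\tau$. The remaining jobs of the flow $x$ are *leftover* jobs. Their total rate is at most

$$
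\sum_p(k+1+\tau x_p)=O(1+\tau n)=o(n).
$$

**Step 3: route the leftover jobs.** Give a cluster server in slot $(p,l)$ the target load $1-e_{p,l}$, and give a free server the target load $1-\zeta$. By (16), the targets in pool $i$ add up to at least

$$
n_i-\sum_{(p,l)\text{ in pool }i}K_pe_{p,l}-\zeta n_i\ \ge\ n_i-s_i=\ell_i .
$$

Let $q_v\ge0$ be the target of server $v$ minus its dedicated rate. The leftover task rate in a pool is then at most the sum of its $q_v$. Distribute these tasks in proportion to $q_v$. No server exceeds its target, so every server has $e_v\ge\zeta$.

We must also ensure that the coded tasks of one job go to distinct servers. Free servers have the largest $q_v$, and at least $k$ coded servers are free. So for $1\le j\le k$, the vector

$$
\Big(jq_v\Big/\sum_{w\text{ in pool }0}q_w\Big)_{v\text{ in pool }0}
$$

lies in $\{z\in[0,1]^m:\sum_vz_v=j\}$. The vertices of this polytope are the indicator vectors of $j$-element sets. Hence some distribution on sets of $j$ distinct coded servers has exactly the required inclusion probabilities. We have thus defined a stable probabilistic policy.

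**Step 4: bound its cost.** Each cluster shares a stream of rate $1-\tau\to1$. Apply Lemma 3, for each $n$, to the cluster with the largest ratio $T_R/g(e_R)$. Since $g$ is nonincreasing, every cluster of pattern $p$ has $T_R\le(1+o(1))g(e_p)$, uniformly over clusters.

A leftover job has mean response time at most $k/\zeta$. With (17), we obtain

$$
N\le(1+o(1))\Big(G(x,b)+\frac{kL}{\tau}\Big)+o(n)\,\frac k\zeta .
$$

For fixed $\eta$, both $kL/\tau$ and the last term are $o(n/\varepsilon)$. By (14) and (16), $\limsup N^*/\Psi\le1+O(\eta)$. Letting $\eta\to0$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

### B.1 The Low-load and Wide-slack Regimes

Equation (7) follows by subtracting (1) from the formula in Theorem 1(d). At low load, $r_i$ and $\beta_i$ are of order $n$.

In the wide-slack regime $m=o(n)$, and every $r_i$ is positive for large $n$. So Theorem 1(b) applies. Expanding (6) uniformly over $u\in P$ gives

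$$
\Phi(u)=L\,T_{\rm unc}-m\sum_i\frac{\alpha_in\lambda_i}{\beta_i^2}(u_i-\alpha_i)+O\Big(\frac{n^2m^2}{\beta^3}\Big).
$$

Here $\alpha_in\lambda_i/\beta_i^2=t_i^2-t_i$ and $t_{[1]}=\Theta(n/\beta)$. Dropping the terms $t_i$ costs $O(mt_{[1]})$. The error in Theorem 1(b) is also $O(mt_{[1]})$. Hence

$$
L(T_{\rm unc}-T_{\rm cod})=m\Big[\max_{u\in P}\sum_it_i^2u_i-\sum_i\alpha_it_i^2+O\big(t_{[1]}+t_{[1]}^2m/\beta\big)\Big].
$$

Among the points $u^{i,A}$ with $|A|=j$, the best takes $A$ to be the $j$ types with the largest $t_l$, and $i$ to be the largest of these. Its value is $(t_{[1]}^2-\sum_{l>j}t_{[l]}^2)/j$. This is positive for $j=k$, so the point $0$ is never best. Equation (8) follows.

### B.2 The Skewed Regimes

**Proof of (9).** Fork each type $i\in J$ with pattern $(i,J)$ at rate $\min\{\lambda_i,\ m\alpha_i/(ja)\}$, and serve all other jobs directly. Then $s_0\ge0$, and

$$
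s_i=\min\Big\{n_i,\ \beta_i+m\alpha_i\Big(\frac1{ja}-1\Big)\Big\}\quad(i\in J),
$$

$$
s_i\ge\beta_i-(1+\alpha_i)m\ge\frac{1-\alpha_i}2\,\beta_i\quad(i\notin J).
$$

All these quantities are $\Omega(\beta+m)$, so Lemma 1 gives $\varepsilon=\Omega((\beta+m)/n)$. Conversely, (2) and (3) give $\varepsilon n_i\le\beta_i+m$ for every $i\in[k]$. Theorem 1(a) now yields (9).

**Proof of (10).** Since $ja<1$, some type lies outside $J$. Strong skew therefore forces $\beta+m=o(n)$. For large $n$, it also forces the minimum $\beta$ to be attained in $J$. Put

$$
E=\frac{n^2m}{\beta(\beta+m)}.
$$

By (9), the error in Theorem 1(b) is $O(nm/(\beta+m))=o(E)$. Each denominator in (6) is at most $\beta_i+m$, so $L\,T_{\rm unc}-\Phi\le O(E)$.

For the reverse bound, take $u^J=\sum_{i\in J}(\alpha_i/a)u^{i,J}$. Its coordinates are $\alpha_i/(ja)$ on $J$ and $-1/j$ elsewhere. Compare $\Phi(u^J)$ with $L\,T_{\rm unc}$ term by term. Every term in $J$ decreases, and a term with $\beta_i=\beta$ decreases by $\Omega(E)$. Each term outside $J$ increases by $O(n^2m/\beta_i^2)=o(E)$. This proves (10).

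**Proof of (11).** For $i\in J$, the numerator in (6) is now asymptotic to $(\alpha_in)^2$. By (3), the denominators over $J$ add up to at most $m(1/j-a+o(1))$. Cauchy–Schwarz gives

$$
\Phi\ge(1-o(1))\frac{a^2n^2}{m(1/j-a)}.
$$

At $u^J$, the terms in $J$ attain this bound asymptotically, and the other terms are $o(n^2/m)$. Theorem 1(b) gives (11).

### B.3 The Boundary Regime

For large $n$ the set $B$ is nonempty, since otherwise $\Delta=m$. Hence $X$ and $S$ are of order $n$. Note that $B\subseteq C$. Assign the pools the prices

$$
w_0=1,\qquad w_i=j\ \ (i\in B),\qquad w_i=1\ \ (i\in C\setminus B),\qquad w_i=0\ \ (i\in[k]\setminus C).
$$

Let $w(p)$ be the total price of the slots of $p$, and let $i(p)$ be its type. Every flow satisfies

$$
\sum_{i=0}^kw_is_i+\sum_px_p\big(w(p)-w_{i(p)}\big)=\Delta. \tag{18}
$$

A direct pattern has $w(p)=w_{i(p)}$. In a forked pattern, each of the $j$ slots indexed by $C$ has price at least one, so $w(p)\ge j$. Thus all terms of (18) are nonnegative for a stable flow. In particular $\varepsilon m\le\Delta$.

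If $p$ is forked and $i(p)\notin B$, then $w(p)-w_{i(p)}\ge1$. Therefore every stable flow has $d_i\ge\lambda_i-\Delta$ for $i\notin B$.

**Lower bound.** Take a feasible point of (5), and let $\pi_p$ be the price-weighted sum of the budgets of $p$. By (18), $\sum_p\pi_p\le\Delta$.

The direct pattern of type $i\in C$ has $g(b_p)=w_i/\pi_p$. For a forked pattern, delete the slots outside $C$ and average over all permutations of the rest. Symmetry and convexity give

$$
g(b_p)\ge\frac{j\gamma_j}{\sum_{l\in C}b_{p,l}}\ge\frac{j\gamma_j}{\pi_p}.
$$

By Cauchy–Schwarz,

$$
G(x,b)\ge\frac1\Delta\Big(\sum_{i\in C}\sqrt{w_i}\,d_i+\sqrt{j\gamma_j}\sum_{i\in B}(\lambda_i-d_i)\Big)^2\ge\frac{(S-k\Delta)^2}{\Delta}.
$$

The last step uses $\gamma_j\ge1$, the bound $d_i\le n_i$ on $B$, and the bound $d_i\ge\lambda_i-\Delta$ on $C\setminus B$.

**Upper bound.** Fix $\eta\in(0,1)$, and put $\kappa=(1-\eta)\Delta/S$ and $e=\kappa\sqrt{\gamma_j/j}$. Both tend to zero. Give the direct slots the budgets

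$$
b_i=\kappa n_i/\sqrt j\ \ (i\in B),\qquad b_i=\kappa\lambda_i\ \ (i\in C\setminus B).
$$

Serve each type $i\in B$ directly at rate $n_i-b_i$, and fork the rest of that type. Fork no other type. The total forked rate is $X'=X+o(n)$.

A forked job places slot $l$ in pool $0$ if $l\in B$, and in pool $l$ if $l\notin C$. For $l\in C\setminus B$, it independently uses pool $l$ with probability

$$
\frac{r_l-b_l}{(1+e)X'},
$$

and pool $0$ otherwise. This probability lies in $(0,1)$ for large $n$, because $r_l$ and $X-r_l$ are positive and of order $n$. Give each forked slot $(p,l)$ with $l\in C$ the budget $ex_p$.

We check feasibility pool by pool.

- In a pool $i\in C$, the budgets add up to exactly $s_i$.
- The price-weighted sum of all budgets is $\kappa(S+o(n))<\Delta$. Every used pattern has $w(p)=w_{i(p)}$, so (18) gives $\sum_iw_is_i=\Delta$. Hence the constraint for pool $0$ holds.
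- A systematic pool $i\notin C$ has $s_i=r_i-X'=\Omega(n)$. We give each of its slots a budget of order $n$.

The slots outside $C$ and the terms $H_{|p|}x_p$ contribute $O(n)$ to (5). Therefore

$$
\Psi\le\sum_{i\in B}\frac{n_i^2}{b_i}+\sum_{i\in C\setminus B}\frac{\lambda_i^2}{b_i}+\frac{\gamma_jX'}e+O(n)=\frac{S+o(n)}{\kappa}+O(n).
$$

Since $\eta$ is arbitrary and $\Delta=o(n)$, we conclude that $\Psi\sim S^2/\Delta$. The constructed flow is stable, so $0<\varepsilon\le\Delta/m\to0$. Theorem 1(c) gives (12). ∎

### B.4 Uniform Policies at the Boundary

Let $k=2$ and $B=\{1,2\}$. Then $j=2$ and $X=(m-\Delta)/2$, so (13) follows from (12) and $\gamma_2=11/8$.

Consider any sequence of stable uniform policies. By (18), $s_0+2s_1+2s_2\le\Delta$, and jobs with exactly one coded task have rate at most $\Delta$. The rate $y$ of jobs with two coded tasks therefore satisfies

$$
L-d_1-d_2-\Delta\le y\le m/2 .
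$$

Every coded server has $e_v=s_0/m\to0$, and any two coded servers share jobs at rate $y/\binom m2\to0$. The two suprema in (15) are thus independent exponentials of mean one, and their maximum has mean $3/2$. So these jobs contribute

$$
\big(\tfrac32+o(1)\big)\frac{ym}{s_0}\ge(3-o(1))\frac{y^2}{s_0}
$$

to $N$. Direct jobs of type $i$ contribute at least $d_i^2/s_i$. Cauchy–Schwarz and $d_1+d_2\le n-m$ now give

$$
N\ge(1-o(1))\frac{\big(\sqrt2\,(d_1+d_2)+\sqrt3\,y\big)^2}{\Delta}
\ge(1-o(1))\frac{\big(\sqrt2\,(n-m)+\sqrt{12}\,m/4\big)^2}{\Delta}.
$$

This is the bound stated after (13). ∎
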